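\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{The Cost of Guarding Against Feedback in Sequential Bounded-Risk Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a normal linear model with $p$ exogenous regressors and unknown variance, the in-sample prediction risk can be held below $b$ with $n^*+O(1)$ observations on average, where $n^*=p\sigma^2/b$. We determine what happens when the bound must hold for all bounded predetermined regressors, which may depend on past responses. We fix $p\ge2$, let $b\to0$, and measure the oversampling, maximized over the coefficients, at a nonsingular i.i.d.\ design that is bounded and bounded away from zero. If least squares is used at termination, every stopping rule oversamples by at least a multiple of $\sqrt{n^*}$, and the exponent is sharp. If the estimator is unrestricted, the least oversampling is $(\kappa+o(1))\log n^*$, where $\kappa=\{\E(x^\top\Sigma^{-1}x)^2-p\}/(8p)$ and $\Sigma=\E xx^\top$. One randomized procedure attains this constant without knowing the variance or the design distribution.
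\end{abstract}

\section{Introduction}

A researcher who collects data for a regression must decide when to stop. The sample size needed for a given accuracy depends on the error variance, so it has to be learned along the way. Data gathered over time bring a second difficulty: today's regressors may reflect yesterday's responses. We call such dependence \textit{feedback}.

The first difficulty is well understood. Following Stein (1945), Chow and Robbins (1965) and Hall (1981), many procedures have been shown to nearly match the sample size that one would use with a known variance. Woodroofe (1977) developed second-order expansions, and Woodroofe (1985) proved a second-order minimax bound for a normal mean. For linear models, Hu, Zhuang and Zhao (2023) adapted the scheme of Hu and Zhuang (2022) and obtained risk $b+o(b)$ with bounded oversampling. Their proof rests on the independence of the least squares estimator and the residual variances, which holds for exogenous designs. Their application, however, regresses daily sales on a list of variables that includes lagged total reviews, and such a variable plausibly depends on earlier sales. It is natural to ask whether their theorem can be strengthened to a risk guarantee that survives feedback.

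Regression with feedback has its own literature. Lai and Wei (1982) established the asymptotic theory of least squares. Stopping on the accumulated information gives estimators of prescribed accuracy; see Borisov and Konev (1977), Lai and Siegmund (1983) and, for vector parameters, Galtchouk and Konev (2001). Deshpande et al.\ (2018), Hadad et al.\ (2021) and Khamaru et al.\ (2021) obtain valid inference from predictable weights. Lower bounds are due to Khamaru et al.\ (2021), Lattimore (2023) and Chen et al.\ (2026). They show how large the error can be \textit{at an unfavorable design}, and so do not determine what protection against such designs costs when the actual design is harmless.

This paper computes that cost. We require risk at most $b$ under every bounded predetermined design, and count the observations used at a regular i.i.d.\ design. For $p\ge2$, bounded oversampling is then impossible. Least squares costs $(n^*)^{1/2+o(1)}$ extra observations with the best stopping rule. The best estimator costs $(\kappa+o(1))\log n^*$, with $\kappa$ determined by the kurtosis of the design. We know of no earlier second-order bound for this problem, in either direction.

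Section 2 gives the formulation, the procedure and the main results. Section 3 illustrates them. Section 4 contains the proofs, and Section 5 closes with some remarks.

\section{Sequential Point Estimation with Predetermined Regressors}

Consider the model
\[
y_t=x_t^\top\beta+\varepsilon_t,\qquad x_t,\beta\in\mathbb{R}^p,\quad t=1,2,\dots
\]
A design is called \textit{predetermined} if $\sup_t|x_t|<\infty$ with probability one (w.p.1) and, for some filtration $(\cG_t)$, $x_t$ is $\cG_{t-1}$-measurable, while $\varepsilon_t\sim N(0,\sigma^2)$ is $\cG_t$-measurable and independent of $\cG_{t-1}$. Here $|\cdot|$ is the Euclidean or Frobenius norm. Put $V_t=\sum_{s\le t}x_sx_s^\top$. Let $\hat\beta_t$ be a least squares estimator, $\mathrm{RSS}_t$ its residual sum of squares, and $S_t^2=\mathrm{RSS}_t/(t-p)$.

Let $\cD_t$ be generated by the first $t$ pairs $(x_s,y_s)$ and an independent randomizer. A \textit{procedure} consists of a $(\cD_t)$-stopping time $N\ge1$ and a $\cD_N$-measurable estimator $\tilde\beta$. Its loss is\footnote{Hu, Zhuang and Zhao (2023) print $V_N^{-1}$ in their loss. Their risk formula $p\sigma^2/n$, on which their results are based, corresponds to $V_N$.}
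\[
L=N^{-1}(\tilde\beta-\beta)^\top V_N(\tilde\beta-\beta).
\]
For a fixed design of full rank and a known variance, least squares has risk $b$ at the sample size $n^*=p\sigma^2/b$. We call a procedure \textit{safe at level $b$} if $N<\infty$ w.p.1 and $\E L\le b$ for every $\beta$, every $\sigma$ and every predetermined design.

We measure efficiency when the $x_t$ are i.i.d.\ with law $\mu$ and independent of the errors. Call $\mu$ \textit{regular} if its support is compact and excludes the origin, and $\Sigma=\E xx^\top$ is nonsingular. Define
\[
\kappa(\mu)=\frac{\E(x^\top\Sigma^{-1}x)^2-p}{8p}.
\]
The expectation is an uncentered version of the kurtosis of Mardia (1970). By Jensen's inequality, $\kappa(\mu)\ge(p-1)/8$. For a nondegenerate normal distribution $\Pi$ on $\mathbb{R}^p$, the average oversampling is
\[
\Delta=\int\E_{\beta,\sigma,\mu}[N]\,\Pi(d\beta)-n^*.
\]
A lower bound on $\Delta$ is also a lower bound on $\sup_\beta\E_{\beta,\sigma,\mu}[N]-n^*$. All limits are taken as $b\to0$, with $p,\sigma,\mu$ and $\Pi$ fixed.

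\begin{theorem}\label{T1}
Let $\mu$ be regular with $\kappa(\mu)>0$. There is $c=c(\sigma,\mu,\Pi)>0$ such that, for all small $b$, every procedure that is safe at level $b$ and reports $\hat\beta_N$ satisfies $\Delta\ge c\sqrt{n^*}$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\mu$ be regular. Uniformly over all procedures that are safe at level $b$,
\[
\Delta\ge(\kappa(\mu)-o(1))\log n^*.
\]
\end{theorem}

Both proofs use safety only at the given $\sigma$ and for designs with values in the support of $\mu$. The bounds therefore also apply to procedures tailored to $\sigma$ and $\mu$.

We next describe a procedure $\mathcal{Q}$ that attains the second bound. Set
\begin{gather*}
\lambda=\log(1/b),\qquad \pi=e^{-\sqrt\lambda},\qquad b_1=b-5b^2,\\
t_0=\lceil\lambda^2\rceil,\qquad t_1=\lceil\pi/b\rceil,\qquad t_2=\lceil1/(b\sqrt\lambda)\rceil,\\
\ell_1=\lceil\pi/\sqrt b\,\rceil,\qquad\ell_2=\lceil\pi^{-2}\rceil,\qquad\ell_3=\lceil\pi^{-1/2}\rceil.
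\end{gather*}
Thus $1/\pi$ grows faster than every power of $\lambda$ and more slowly than every power of $1/b$. Two variance estimates are formed from prediction errors:
\[
s_0^2=\frac1{t_0}\sum_{t=t_0+1}^{2t_0}(y_t-x_t^\top\hat\beta_{t_0})^2,\qquad
s_2^2=\frac1{t_2-3}\sum_{t=t_2+1}^{2t_2}(y_t-x_t^\top\hat\beta_{t_2})^2.
\]
The procedure maintains an estimating function $u(\theta)=z-G\theta\in\mathbb{R}^p$, which is initially zero. To \textit{feed} observation $t$ with weight $w_t\in\mathbb{R}^p$ is to add $w_t(y_t-x_t^\top\theta)$ to $u(\theta)$. A subscript $t$ indicates the value at time $t$. The procedure may \textit{abort} and pass to the fallback below. It does so where stated, and also if $V_{t_0}$ is singular or a required quantity is undefined.

\medskip\noindent\textit{Step 1 (learning the scales).} Start with $D=0$. For $2t_0<t\le2t_2$, feed
\[
w_t=J_tx_t,\qquad J_t=\frac{b}{pS_{t-1}^2}\Big(\frac{V_{t-1}}{t-1}\Big)^{-1/2},
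\]
and add $|w_t|^2$ to $D$. Put $d=-u_{t_1}(\hat\beta_{t_1})$, and for $t_1<t\le2t_1$ also add $8(d^\top w_t)^2/b_1$ to $D$. Abort instead of feeding if $D$ would exceed $D_{\max}=b_1/(8s_0^2)$.

At time $2t_1$, correct for the noise in the early weights as follows. With $U=u_{2t_1}-u_{t_1}$ and $\tilde d=2(I-G_{t_1}G_{2t_1}^{-1})^\top d$, there is a number $R$ such that
\begin{equation}\label{shift}
|u_{2t_1}(\theta)|^2+4d^\top U(\theta)+b_1=|u_{2t_1}(\theta)+\tilde d|^2+R\quad\text{for all }\theta.
\end{equation}
Abort if $R<b_1/2$. Otherwise replace $u$ by $u+\tilde d$ and continue.

At time $2t_2$, set the \textit{budget} $B=R/s_2^2-D$, and abort if $B<0$. Replace every regressor $x$ by $(V_{2t_2}/(2t_2))^{-1/2}x$, and transform $\theta$, $V$ and $G$ accordingly. From now on, each weight fed reduces $B$ by $|w_t|^2$, and we abort instead of letting $B$ become negative.

\medskip\noindent\textit{Step 2 (tracking the design).} A \textit{round with margin $\ell$}, begun at time $\tau_0$, computes from the current state
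\[
\Psi=B+\tr(GV^{-1}G^\top),\qquad T=\lceil p/\Psi\rceil.
\]
It aborts unless $\tau_0\le T-\ell\le b^{-2}$. For $\tau_0<t\le T-\ell$, it feeds
\[
w_t=\frac{(I+H_t)x_t}{T},\qquad H_t=\frac{Z_{t-1}}{T-t+1},\qquad Z_t=\frac{V_t+tI}2-TG_t.
\]
Run one round with margin $\ell_1$, and let $\tau$ be the time at which it ends.

\medskip\noindent\textit{Step 3 (randomized termination).} Put $\theta_\tau=G^{-1}z$ and
\[
A=V_\tau/\tau+(G^\top G-V_\tau/\tau)/\pi.
\]
Abort unless $A$ is positive definite. With probability $1-\pi/(1+b/\pi)$, stop and report $\theta_\tau$. Otherwise reset $u(\theta)=A^{1/2}(\theta_\tau-\theta)$, replace $B$ by $B/\pi$, and run two more rounds, with margins $\ell_2$ and $\ell_3$. At the final time $t$, report $G^{-1}z$ if $V_t/t\preceq(1+b/\pi)G^\top G$, and abort if not.

\medskip\noindent\textit{Fallback.} Let $h_t=x_t^\top V_t^+x_t$, where $V_t^+$ is the pseudoinverse, and let $\bar h_t=\sum_{s\le t}h_s$. Let $R_0$ be the sum of $(y_t-x_t^\top\hat\beta_{t-1})^2$ over the first six times with $h_t\le1/2$. After an abort, stop as soon as $R_0$ has been observed and $R_0(\bar h_t+1)\le b^2t/3$. Report $\hat\beta_t$.

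\medskip
Predictable weights with a variance budget come from the work on guaranteed estimation and adaptive weighting cited in Section 1. Spreading the current discrepancy over the remaining time resembles the rules that give logarithmic regret in the online knapsack problem (Lueker, 1998). The purpose of Step 3 is to let most sample paths skip the last stretch of tracking, which would account for half of the logarithmic cost.

\begin{theorem}\label{T3}
There is an absolute constant $b_0>0$ such that $\mathcal{Q}$ is safe at level $b$ for $b\le b_0$. For every $\sigma$ and every regular $\mu$,
\begin{equation}\label{upper}
\sup_\beta\E_{\beta,\sigma,\mu}[N]\le n^*+(\kappa(\mu)+o(1))\log n^*.
\end{equation}
A variant of $\mathcal{Q}$ that always reports $\hat\beta_N$ is also safe for $b\le b_0$, and satisfies $\sup_\beta\E_{\beta,\sigma,\mu}[N]\le n^*+(n^*)^{1/2+o(1)}$.
\end{theorem}

\section{Illustrations}

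Suppose that the regressors are an intercept and an indicator for one of two sellers, the first of whom is observed with probability $q\in(0,1)$. Then
\[
\kappa(\mu)=\frac1{16}\Big(\frac1{q(1-q)}-2\Big).
\]
Even if the seller is in fact chosen by a fair coin, guarding against the possibility that the choice reacts to past sales costs $(1/8+o(1))\log n^*$ observations.

The cost is due to feedback, and not to insisting on risk at most $b$ rather than $b+o(b)$. To see this, take a fixed design with a pilot of full rank, and use triple sampling in the manner of Hall (1981). Put
\begin{gather*}
m=p+\lceil b^{-1/2}\rceil,\qquad \nu=3+\lceil pS_m^2/(2b)\rceil,\\
s^2=\frac{\mathrm{RSS}_{m+\nu}-\mathrm{RSS}_m}{\nu-2},\qquad N=\max\{m+\nu,\lceil ps^2/b\rceil\}.
\end{gather*}
Least squares has risk $p\sigma^2\E N^{-1}\le b\,\E[\sigma^2/s^2]=b$. Chi-square tail bounds give $\E N\le1+n^*\E[\nu/(\nu-2)]+o(1)=n^*+O(1)$.

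Finally, consider the procedure $\mathcal{P}(\rho,k)$ of Hu, Zhuang and Zhao (2023), under their conditions on the pilot size. It has $\E N=n^*+O(1)$ at any regular $\mu$ with a density. If it were safe at level $b+c'b^{3/2}$, its oversampling relative to that level would be $(c'\sigma\sqrt p+o(1))\sqrt{n^*}$. For small $c'$ this contradicts Theorem \ref{T1}. Hence, for all small $b$, its risk exceeds $b+c'b^{3/2}$ for some $\beta$ and some predetermined design.

\section{Proofs}

\subsection{Conventions}

The following notation refers to the i.i.d.\ design. Constants $c,C$ do not depend on $b$, the time index or the procedure.

An event is \textit{likely} if its complement has probability $O(b^K)$ for every $K$. We write $X=\Ot(a)$ if $|X|\le\lambda^Ca$ on a likely event. We write $X\prec a$, or $X=O_\prec(a)$, if the restriction of $X$ to some likely event has $L^q$ norm at most $(Cq)^Ca$ for all $q\ge2$. Markov's inequality with $q=\lambda^2$ shows that $X\prec a$ implies $X=\Ot(a)$, simultaneously for polynomially many variables. Both relations respect sums and products.

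The likely event for $X\prec a$ can be taken in the form $\{|X|\le\text{constant}\}$, so restricting to it preserves predictability. We use Burkholder's inequality for martingale differences in the form $\|\sum d_t\|_q\le Cq(\sum\|d_t\|_q^2)^{1/2}$. It shows that a martingale with subexponential innovations and predictable coefficients $O_\prec(a_t)$ is $O_\prec((\sum a_t^2)^{1/2})$.

Put $\zeta_t=\sum_{s\le t}x_s\varepsilon_s$. For $t\ge\lambda^2$, the usual exponential inequalities give
\[
V_t-t\Sigma\prec\sqrt t,\quad V_t^{-1}\prec1/t,\quad\zeta_t\prec\sqrt t,\quad S_t^2-\sigma^2\prec t^{-1/2}.
\]
On a likely event, $V_t/t$ and $S_t^2$ are within a factor two of their limits for all such $t$.

\subsection{A Bayes inequality}

In the lower bounds we normalize $\sigma=1$ and $\Sigma=I$. Increasing $b$ slightly preserves safety, so we may assume that $n=n^*$ is a multiple of four. This changes $\Delta$ by $O(1)$. We may also assume $\Delta<\infty$.

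Let $\E$ refer to the i.i.d.\ design with $\beta\sim\Pi=N(\beta_0,\Gamma^{-1})$. Given $\cD_t$, the law of $\beta$ is $N(m_t,\Omega_t)$ with $\Omega_t=(V_t+\Gamma)^{-1}$. The same holds at time $N$. Put
\[
e_t=m_t-\beta,\quad\xi_t=x_tx_t^\top-I,\quad\Xi_t=V_t-tI,\quad v=\E|\xi_t|^2=8p\kappa(\mu).
\]
The variables to which we apply $\prec$ and $\Ot$ in the lower bounds have moments bounded by powers of $n$. Exceptional events therefore contribute $o(1)$.

Write $\cL=n^2L/p$, so that safety means $\E\cL\le n$. With $\delta=\tilde\beta-m_N$, define
\[
\alpha=\E\frac{n^2\delta^\top V_N\delta}{pN},\qquad\gamma=\E\frac{(N-n)^2}N,\qquad\rho_t=\frac{\tr(V_t\Omega_t)}p=1-\frac{\tr(\Gamma\Omega_t)}p.
\]
Call a process $(\Theta_t)$ a \textit{tilt} if $\Theta_0=0$, $|\Theta_t|\le1/2$, it is constant after time $n$, and each increment $\Theta_t-\Theta_{t-1}$ is a function of $\beta$, the first $t-1$ pairs and $x_t$ that has $\mu$-mean zero in $x_t$.

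\begin{lemma}\label{L1}
There is $c_1>0$ such that, for every safe procedure and every tilt,
\begin{equation}\label{bayes}
\Delta\ge\alpha+c_1\gamma+\E[\Theta_N\cL]-O(1).
\end{equation}
In particular, $\alpha+c_1\gamma\le\Delta+O(1)$.
\end{lemma}

\begin{proof}
We have $\E\cL=\alpha+\E[n^2\rho_N/N]$ and $\E[n^2/N]=n-\Delta+\gamma$. Since $|x_1|$ is bounded below, $\rho_t\ge\rho_1\ge c_0$ for some $c_0\in(0,1)$. Choose $a>0$ with $(1-c_0)(1-a)^{-2}\le1-c_0/2$. Splitting at $N=an$ gives
\[
\E\frac{n^2(1-\rho_N)}N\le\Big(1-\frac{c_0}2\Big)\gamma+\frac n{ap}\E\tr(\Gamma\Omega_{\lceil an\rceil}).
\]
The last term is $O(1)$. Thus $\E\cL\ge n-\Delta+\alpha+c_0\gamma/2-O(1)$.

For each $\beta$, draw $x_t$ with conditional density $(1+\Theta_t)/(1+\Theta_{t-1})$ with respect to $\mu$, and then draw an independent error. This is a predetermined design, with likelihood ratio $1+\Theta_t$ at time $t$. Safety, integrated over $\Pi$, gives $\E[(1+\Theta_N)\cL]\le n$. This proves \eqref{bayes}. The last assertion is the case $\Theta=0$.
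\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We may assume $\Delta\le\sqrt n$, so that $\alpha+\gamma=O(\sqrt n)$. Since $v>0$, there is a vector $\omega$ such that $\omega^\top\xi_1\omega$ is nondegenerate. Scale it so that $|\omega|^2=p/2$. Let $\chi$ be the indicator of $\{\omega^\top(\Xi_{3n/4}-\Xi_{n/2})\omega>0\}$ minus its mean, and set
\[
\Theta=\tfrac12\chi\cos(\sqrt n\,\omega^\top e_{n/2}).
\]
Then $\Theta_t=\E[\Theta\mid\beta,\cD_t]$ is a tilt, and $\E[\Theta_N\cL]=\E[\Theta\cL]$. We show that this tilt raises the risk at time $n$, and that the choice of $|\omega|$ prevents any stopping rule from undoing the increase.

\medskip\noindent\textit{Truncating the stopping time.} Let $\cL_s$ be the scaled loss of $\hat\beta_s$, and put $N'=\min\{\max(N,3n/4),2n\}$. Then $\E(N'-n)^2\le2n\gamma$. On $\{N\ne N'\}$, both $n$ and $n^2/N$ are at most $C(N-n)^2/N$. For $3n/4\le s\le2n$ we have $\hat\beta_s-m_s=\Ot(1/n)$, so $\E[\cL_s\mid\cD_s]\le Cn$ on a likely event. Conditioning at $N$ and at $N'$ gives
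\begin{equation}\label{clip}
\E|\cL_N-\cL_{N'}|\le\alpha+C\gamma+o(1).
\end{equation}

\noindent\textit{Removing the stopping time.} For $3n/4\le s\le2n$, expanding $V_s^{-1}$ yields
\[
p\cL_s=X_s-Y_s+\Ot(1),\qquad X_s=\frac{n^2|\zeta_s|^2}{s^2},\quad Y_s=\frac{n^2\zeta_s^\top\Xi_s\zeta_s}{s^3}.
\]
The increments of $\zeta$ and $\Xi$ between $n$ and $s$ are $\Ot(|s-n|^{1/2})$, and hence so is $Y_s-Y_n$. It follows that $\E|Y_{N'}-Y_n|=\Ot(n^{3/8})$.

Since $e_s=\zeta_s/s+\Ot(1/n)$,
\[
\E[X_{s+1}-X_s\mid\beta,\cD_s]=\frac{n^2}{s^2}(p-2s|e_s|^2)+\Ot(n^{-1/2}).
\]
Given $\cD_s$, both $\chi$ and $e_{n/2}-e_s$ are known, and $e_s\sim N(0,\Omega_s)$. Moreover,
\[
\E\big[e^{i\sqrt n\,\omega^\top e_s}(p-2s|e_s|^2)\mid\cD_s\big]
=\big(p-2s\tr\Omega_s+2sn|\Omega_s\omega|^2\big)e^{-n\omega^\top\Omega_s\omega/2}.
\]
Because $|\omega|^2=p/2$, the first factor on the right is $p(n-s)/s+\Ot(n^{-1/2})$.

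Now $X_{N'}-X_n=\sum_{s\ge3n/4}(\I\{s<N'\}-\I\{s<n\})(X_{s+1}-X_s)$. The indicators are $\cD_s$-measurable, and $\Theta$ is determined by $\beta$ and $\cD_{3n/4}$. Therefore
\[
|\E[\Theta(X_{N'}-X_n)]|\le\frac Cn\E(N'-n)^2+\Ot(n^{-1/2})\E|N'-n|+o(1)\le C\gamma+o(\sqrt n).
\]
Together with \eqref{clip}, this gives
\begin{equation}\label{nostop}
\E[\Theta\cL]\ge\E[\Theta\cL_n]-C(\alpha+\gamma)-o(\sqrt n).
\end{equation}

\noindent\textit{The increase at time $n$.} Given $\beta$, $\cD_{n/2}$ and the whole design, $X_n$ has mean $|\zeta_{n/2}|^2+\tr(V_n-V_{n/2})$. Since $\chi$ is centered and independent of $(\beta,\cD_{n/2})$, we get $\E[\Theta X_n]=\E[\Theta\tr\Xi_n]$.

By the central limit theorem, the finite-dimensional laws of $n^{-1/2}(\zeta_{nt},\Xi_{nt})$ converge to those of $(W_t,\mathcal{B}_t)$. Here $W$ is a standard Brownian motion and $\mathcal{B}$ is a matrix Brownian motion. They are independent because $x_t\varepsilon_t$ and $\xi_t$ are uncorrelated. Jointly, $\sqrt n\,e_{n/2}$ converges to $2W_{1/2}$. A normal integral gives
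\[
\E[\cos(2\omega^\top W_{1/2})(I-W_1W_1^\top)]=e^{-p/2}\omega\omega^\top.
\]
All moments of the normalized sums are bounded, so
\[
\frac p{\sqrt n}\E[\Theta\cL_n]\to\frac{e^{-p/2}}4\,\E|\omega^\top(\mathcal{B}_{3/4}-\mathcal{B}_{1/2})\omega|>0.
\]
By \eqref{nostop} and both parts of Lemma \ref{L1}, $\Delta\ge c\sqrt n-C\Delta-o(\sqrt n)$. The theorem follows.

\subsection{Proof of Theorem \ref{T2}}

We may assume $\Delta\le\kappa(\mu)\log n$, so that $\alpha+\gamma=O(\lambda)$. Fix $r\in(1/2,1)$ and let $\ell=\lceil n^r\rceil$. Put $a_t=1/(n-t)$ for $n/2<t\le n-\ell$, and $a_t=0$ otherwise. Then $\bar a=\sum a_t=(1-r)\log n+O(1)$. Define
\begin{gather*}
k_t=-\frac n4a_t\xi_t,\qquad K_s=\sum_{t\le s}k_t,\\
\Theta_s=\sum_{t\le s}\{e_{t-1}^\top k_te_{t-1}-\tr(k_t\Omega_{t-1})\}-\frac{4\tr K_s}{pn}.
\end{gather*}
The increments have $\mu$-mean zero in $x_t$. They are $O_\prec(a_t)$, even after maximizing over $x_t$ in the support of $\mu$. Hence $\Theta_s\prec\ell^{-1/2}$. Freeze the process just before the first step at which some value of $x_t$ could make $|\Theta_t|>1/\lambda$. The result is a tilt $\Theta^\circ$ that equals $\Theta$ on a likely event.

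\medskip\noindent\textit{Two martingales of the data.} Substituting $e_{t-1}=m_{t-1}-m_s+e_s$ gives
\begin{equation}\label{decomp}
\Theta_s=M_s-\frac{4\tr K_s}{pn}+2l_s^\top e_s+e_s^\top K_se_s-\tr(K_s\Omega_s),
\end{equation}
where $l$ and $M$ start at zero and, with $\eta_s=m_s-m_{s-1}$,
\begin{align*}
l_s-l_{s-1}&=-K_s\eta_s,\\
M_s-M_{s-1}&=-2l_{s-1}^\top\eta_s+\eta_s^\top K_s\eta_s-\tr\{K_s(\Omega_{s-1}-\Omega_s)\}.
\end{align*}
Given $\cD_{s-1}$ and $x_s$, the vector $\eta_s$ is $N(0,\Omega_{s-1}-\Omega_s)$. Thus $K$, $l$ and $M$ are $(\cD_s)$-martingales. They vanish up to time $n/2$. For $n/2<s\le2n$,
\begin{equation}\label{innov}
\eta_s\prec1/n,\qquad \Omega_{s-1}-\Omega_s=x_sx_s^\top/s^2+\Ot(n^{-5/2}).
\end{equation}
Write $j_s=\max(n-s,\ell)$. Three successive applications of Burkholder's inequality give
\begin{equation}\label{sizes}
K_s\prec\frac n{\sqrt{j_s}},\qquad|l_s|^2\prec\log\frac{2n}{j_s}+\frac{(s-n)^+}\ell,\qquad M_s\prec\frac1{\sqrt n}+\frac{|s-n|}{n\sqrt\ell}.
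\end{equation}
For the last bound, the middle bound sums up to time $s$ to $O(n+\lambda|s-n|+(s-n)^2/\ell)$, and $\lambda|s-n|\le n+(s-n)^2/\ell$.

\medskip\noindent\textit{Optimizing over the estimator.} Expand the loss using $\tilde\beta-\beta=\delta+e_N$, and recall that $|\Theta^\circ|\le1/\lambda$. The event $\{N>2n\}$ contributes at least $-\gamma/\lambda$ to $\alpha+\E[\Theta^\circ_N\cL]$.

On $\{N\le2n\}$, bound the factor $1+\Theta_N^\circ$ of $\delta^\top V_N\delta$ below by $1-1/\lambda$. In the other terms, replace $\Theta^\circ$ by $\Theta$. By H\"older's inequality this costs $o(1)$, because $\alpha=O(\lambda)$ and $e_N^\top V_Ne_N$ is dominated by a $\chi^2_p$ variable. With the subscript $N$ omitted, \eqref{decomp} yields
\[
\E[\Theta(2\delta^\top Ve+e^\top Ve)\mid\cD_N]=4\delta^\top V\Omega l+p\rho M-\frac{4\rho\tr K}n+2\tr(K\Omega V\Omega).
\]
Completing the square in $\delta$ and using \eqref{bayes}, we obtain $\Delta\ge\E[g_N\I\{N\le2n\}]-O(1)$, where
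\[
g_s=\frac{n^2}{ps}\Big\{-\frac{4\,l_s^\top\Omega_sV_s\Omega_sl_s}{1-1/\lambda}+p\rho_sM_s-\frac{4\rho_s\tr K_s}n+2\tr(K_s\Omega_sV_s\Omega_s)\Big\}.
\]
Let $N'=\min(N,2n)$. Since $g_{2n}=\Ot(n/\sqrt\ell)$ and $\Pp(N>2n)\le2\gamma/n$,
\[
\Delta\ge\E g_{N'}-O(1),\qquad\E(N'-n)^2\le2n\gamma=O(n\lambda).
\]

\noindent\textit{Evaluating the bound.} We have $g_s=0$ for $s\le n/2$. For $n/2<s\le2n$, use $\rho_s=1+\Ot(1/n)$ and $\Omega_sV_s\Omega_s=I/s-\Xi_s/s^2+\Ot(n^{-2})$. On a likely event,
\begin{align*}
g_s={}&\frac2p\Big\{\frac{(s-n)^2}{s^2}-1\Big\}\tr K_s+\frac{n^2}sM_s-\frac{2n^2}{ps^3}\tr(K_s\Xi_s)\\
&-(1+o(1))\frac{4n^2}{ps^2}|l_s|^2+\Ot(\ell^{-1/2}).
\end{align*}
We take the expectations of the four terms at $s=N'$.

(i) Optional stopping gives $\E\tr K_{N'}=0$. By \eqref{sizes}, the rest of the first term has expectation $\Ot(\ell^{-1/2})$.

(ii) Since $\E M_{N'}=0$, the expectation of the second term is at most $2\E|(N'-n)M_{N'}|$ in absolute value. The part on $\{N'\le n+\ell\}$ is at most $2\|N'-n\|_2\|M_{n+\ell}\|_2=O(\sqrt\lambda)$. On the complement, \eqref{sizes} bounds the integrand by $(N'-n)^2\,\Ot(\ell^{-1}n^{-1/2}+n^{-1}\ell^{-1/2})$, whose expectation is $o(1)$.

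(iii) Since $\tr(K_s\Xi_s)=\Ot(n^{3/2}\ell^{-1/2})$, replacing $n^2/s^3$ by $1/n$ changes the expectation by $o(1)$. The process $\tr(K_s\Xi_s)+(nv/4)\sum_{t\le s}a_t$ is a martingale, and $\Pp(N'<n-\ell)=O(n\lambda/\ell^2)$. Hence the third term has expectation $v\bar a/(2p)+o(1)$.

(iv) On $\{|N'-n|>\ell\}$ we have $|l_{N'}|^2=\Ot((N'-n)^2/\ell^2)$, which contributes $o(1)$. On the complement, $n/N'=1+o(1)$, and the expectation of $|l_{N'}|^2$ there is at most $\E|l_{n+\ell}|^2$. By \eqref{innov},
\begin{align*}
\E|l_{n+\ell}|^2&=\sum_{s\le n+\ell}\frac{\E|K_{s-1}|^2}{s^2}+o(1)\\
&\le\frac v{16}\sum_ta_t^2\,\frac nt\,(n+\ell-t)+o(1)=\frac{v\bar a}{16}+O(1).
\end{align*}
In the first line, $K_sx_s$ was replaced by $K_{s-1}x_s$ using the Cauchy--Schwarz inequality and $\sum a_t^2=O(1/\ell)$. The fourth term thus has expectation at least $-v\bar a/(4p)-o(\lambda)$.

Adding these, $\Delta\ge v\bar a/(4p)-o(\lambda)=\{2(1-r)\kappa(\mu)-o(1)\}\log n$. Letting $r\downarrow1/2$ completes the proof.

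\subsection{Proof of Theorem \ref{T3}: safety}

We return to the notation of Section 2. Fix any $\beta$, $\sigma$ and predetermined design.

We use the following fact three times. A sum of $\nu$ squared prediction errors, taken at predictable times, is stochastically at least $\sigma^2\chi^2_\nu$, conditionally on the past of the first of those times. Indeed, each prediction error is $\varepsilon_t$ plus a predictable shift, and $(\varepsilon_t+a)^2$ is stochastically smallest at $a=0$. The fact follows by backward induction.

\begin{lemma}\label{L2}
The fallback terminates w.p.1. Its loss is bounded by a random variable that has mean at most $b^2$ and does not depend on the time of the abort.
\end{lemma}

\begin{proof}
Once the rank of $V_t$ has stabilized, $h_t$ is at most the increment of the log-determinant of $V_t$ on its range. Hence $\bar h_t=O(\log t)$ w.p.1, which gives termination.

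Let $Q_t=(\hat\beta_t-\beta)^\top V_t(\hat\beta_t-\beta)=\sum_{s\le t}\varepsilon_s^2-\mathrm{RSS}_t$. The least squares recursion, as used by Lai and Wei (1982), gives $Q_t-Q_{t-1}=\varepsilon_t^2-(1-h_t)(\varepsilon_t+a_t)^2$ with $a_t$ predictable. A normal integral shows that
\[
\E\big[e^{(Q_t-Q_{t-1})/(4\sigma^2)}\mid\cG_{t-1}\big]\le(1-h_t/2)^{-1/2}\le e^{h_t/2}.
\]
By the maximal inequality for nonnegative supermartingales, $Y=\sup_{t\ge0}\{Q_t/(4\sigma^2)-\bar h_t/2\}$ satisfies $\Pp(Y>y)\le e^{-y}$. At termination,
\[
\frac{Q_t}t\le\frac{\sigma^2(2\bar h_t+4Y)}t\le\frac{b^2}3\,\frac{\sigma^2}{R_0}\,(2+4Y).
\]
Finally, $\E(\sigma^2/R_0)^2\le1/8$ and $\E(2+4Y)^2\le52$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Set all weights to zero after an abort. Let $\mathcal{A}$ be the event that no abort has occurred when the correction at time $2t_1$ is complete. Put $R=b_1/2$ off $\mathcal{A}$, and $d=0$ if it is undefined. With $a^2=b_1/2$, and with $u_{2t_1}$ taken before the correction, define
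\[
X=|u_{2t_1}(\beta)|^2+\{a+2d^\top U(\beta)/a\}^2.
\]
The weights are predictable and $D\le D_{\max}$. Orthogonality of martingale increments and \eqref{shift} give
\begin{gather}
\E X=b_1/2+\sigma^2\E D_{2t_1},\label{EX}\\
X+b_1/2=|u_{2t_1}(\beta)+\tilde d|^2+R+8\{d^\top U(\beta)\}^2/b_1\quad\text{on }\mathcal{A}.\label{Xid}
\end{gather}
Off $\mathcal{A}$ we have $X+b_1/2\ge R$. Continuing to time $2t_2$, we find
\[
\E[\I_{\mathcal{A}}|u_{2t_2}(\beta)|^2+R]\le b_1+\sigma^2\E D_{2t_2}.
\]

For $t\ge2t_2$, put $\Phi_t=|u_t(\beta)|^2+\sigma^2B_t$ if there has been no abort, and $\Phi_t=0$ otherwise. Since $R\ge b_1/2$,
\begin{align*}
\E\Phi_{2t_2}&\le b_1+\E[\sigma^2\max(R/s_2^2,D_{2t_2})-R]\\
&\le b_1+\E\big[R\{\max(\sigma^2/s_2^2,\tfrac12)-1\}\big]+\frac{b_1}8\E(\sigma^2/s_0^2-2)^+.
\end{align*}
For small $b$, $R$ is known at time $t_2$, and
\[
\E\max\{(t_2-3)/\chi^2_{t_2},\tfrac12\}\le1,\qquad\E(t_0/\chi^2_{t_0}-2)^+\le b.
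\]
Hence $\E\Phi_{2t_2}\le b_1+b^2$.

Within each round, $\Phi$ is a nonnegative supermartingale. In Step 3, let $L_\tau$ be the loss of $\theta_\tau$, and let $\Phi^+$ be the value of $\Phi$ after the reset. The definition of $A$ gives
\[
(1-\pi)L_\tau+\pi\Phi^+=\Phi_\tau.
\]
If sampling continues, the final check ensures that the loss is at most $(1+b/\pi)\Phi_N$. This factor cancels against the probability of continuing. The probability of stopping at $\tau$ is at most $1-\pi+b\le(1+2b)(1-\pi)$. Therefore
\begin{equation}\label{mainrisk}
\E[L\,\I\{\text{no abort}\}]\le(1+2b)(b_1+b^2)\le b-b^2.
\end{equation}
With Lemma \ref{L2}, this proves safety. The smallness conditions used involve only $b$.

\subsection{Proof of Theorem \ref{T3}: sample size}

Let the design be i.i.d.\ with a regular law $\mu$, and write $n=n^*$ and $v=8p\kappa(\mu)$. All sampling decisions are invariant under $y_t\mapsto y_t+x_t^\top\theta$, so the law of $N$ does not depend on $\beta$.

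We write $\E^\circ$ for expectation over a likely event on which the integrand is bounded by a power of $1/b$. The choice of this event affects the value by $O(b^K)$ for every $K$.

We shall see that it is likely that no abort occurs. Aborts then contribute $o(1)$ to $\E N$, for the following reason. An abort occurs by time $b^{-2}$. The last time $t_*$ with $V_t\not\succeq t\Sigma/2$ has all moments, $\bar h_t\le t_*+C(1+\log t)$, and $R_0$ is dominated by $2\sigma^2\chi^2_6$. Thus the fallback sample size has second moment $O(b^{-C})$. It remains to bound $\E^\circ N$.

\begin{lemma}\label{L3}
It is likely that Step 1 does not abort. The horizon $T_1$ of the first round satisfies $\E^\circ T_1=n+O(\sqrt\lambda)$ and $T_1-n\prec nt_2^{-1/2}$. In the new coordinates, $Z_{2t_2}=V_{2t_2}-T_1G_{2t_2}\prec\sqrt{t_2}$.
\end{lemma}

\begin{proof}
Put $J=n^{-1}\Sigma^{-1/2}$, and $J_t=0$ for $t\le2t_0$. For $t>2t_0$ we have $J_t-J\prec b/\sqrt t$. Hence $F_t=G_t-JV_t\prec b\sqrt t$ for $t_1\le t\le2t_2$. Leaving aside the shift $\tilde d$, the normal equations give
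\begin{equation}\label{resid}
u_t(\hat\beta_t)=\sum_{s\le t}(J_s-J)x_s\varepsilon_s-F_t(\hat\beta_t-\beta).
\end{equation}
The last term is $O_\prec(b)$. The sum is $\Ot(b)$, and its increment from $t_1$ to $2t_1$ is $O_\prec(b)$. Also, $G_{t_1}G_{2t_1}^{-1}=I/2+\Ot(t_1^{-1/2})$. Consequently,
\[
d=\Ot(b),\qquad\tilde d-d=\Ot(bt_1^{-1/2}),\qquad r:=u_{2t_1}(\hat\beta_{2t_1})+\tilde d\prec b.
\]
Both $u_{2t_1}(\beta)$ and $U(\beta)$ are $O_\prec(b\sqrt{t_1})$, so \eqref{shift} gives $R-b_1=\Ot(b^2\sqrt{t_1})$. On a likely event, $D=O(b/\sqrt\lambda)$, whereas $D_{\max}$ and $R/s_2^2$ are at least $cb$. So no abort occurs there.

Put $W_t=D_t-\tr(G_tV_t^{-1}G_t^\top)$. The extra charges to $D$ total $\Ot(b^3t_1)=o(b^2)$. Apart from them,
\[
W_t=\sum_{s\le t}|(J_s-J)x_s|^2-\tr(F_tV_t^{-1}F_t^\top).
\]
Thus $W_{2t_2}=\Ot(b^2)$, and $W_{2t_2}-W_{2t_1}\prec b^2\log(t_2/t_1)\le b^2\sqrt\lambda$.

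Next, write $u_{2t_1}(\beta)+\tilde d=r+G_{2t_1}(\hat\beta_{2t_1}-\beta)$. By invariance, $r$, $G_{2t_1}$ and $\mathcal{A}$ depend only on the design and the residuals at time $2t_1$. Given these, $\hat\beta_{2t_1}-\beta$ is $N(0,\sigma^2V_{2t_1}^{-1})$. Therefore
\[
\E^\circ|u_{2t_1}(\beta)+\tilde d|^2=\sigma^2\E^\circ\tr(G_{2t_1}V_{2t_1}^{-1}G_{2t_1}^\top)+O(b^2).
\]
The cap $D_{\max}$ bounds the second moments of $X$ and $D_{2t_1}$. Hence \eqref{EX} holds for $\E^\circ$ with a negligible error. The last term of \eqref{Xid} is $\Ot(b^3t_1)$. Combining these facts gives $\E^\circ[R-\sigma^2W_{2t_1}]=b_1+O(b^2)$.

At time $2t_2$ we have $\Psi=R/s_2^2-W_{2t_2}$. Moreover, $s_2^2-\sigma^2\prec t_2^{-1/2}$ and $\E^\circ s_2^2=\sigma^2+O(1/t_2)$. Since $bt_1=O(\pi)$, a Taylor expansion gives
\[
\frac p\Psi=\frac{ps_2^2}{b_1}-\frac{p\sigma^2}{b_1^2}(R-b_1-\sigma^2W_{2t_2})+\Ot(\sqrt\pi).
\]
Both claims about $T_1$ follow. Finally, let $P=(V_{2t_2}/(2t_2))^{-1/2}$. In terms of the old coordinates, $-Z_{2t_2}=(T_1J-P)V_{2t_2}P+T_1F_{2t_2}P$. This is $O_\prec(\sqrt{t_2})$, because $T_1J-P\prec t_2^{-1/2}$.
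\end{proof}

From now on we use the new coordinates, and put $\xi_t=x_tx_t^\top-I$ and $\Xi_t=V_t-tI$. Given the first $2t_2$ observations, the later $\xi_t$ are i.i.d., with mean $\mathcal{E}\prec t_2^{-1/2}$. On a likely event they are bounded by a constant, and their conditional total variance is $v+o(1)$. In particular, $\Xi_t\prec\sqrt n\,\lambda^{1/4}$ for $2t_2\le t\le2n$.

\begin{lemma}\label{L4}
Consider a round with margin $\ell\in\{\ell_1,\ell_2,\ell_3\}$, starting time $\tau_0$ and horizon $T$. Put $m=T-\tau_0$. Suppose that, for a number $k$ with $\lambda^2\le k\le\sqrt\ell$,
\[
Z_{\tau_0}\prec\sqrt n,\qquad|Z_{\tau_0}|^2/m\prec k,
\]
and that $n/2\le T\le2n$ and $m\ge k\ell$ on a likely event. Then it is likely that the round does not abort, and at its end $t=T-\ell$,
\begin{equation}\label{end}
Z_t\prec\sqrt\ell,\qquad\Psi_t-\frac pT\prec b^2k,\qquad G_t^\top G_t-\frac{t^2}{T^2}\,\frac{V_t}t\prec b\sqrt\ell.
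\end{equation}
For the first round, there is also a variable $K^*\ge0$ with
\begin{equation}\label{cost}
\Psi_\tau\ge\frac p{T_1}-\frac{K^*}{T_1^2},\qquad K^*=\Ot(1),\qquad\E^\circ K^*\le\Big(\frac v8+o(1)\Big)\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Ignore the budget restriction for the moment. For $\ell\le j\le m$, put $H^{(j)}=Z_{T-j}/j$. The definition of the weights gives
\[
H^{(j)}=H^{(j+1)}-j^{-1}\big(I/2+H^{(j+1)}\big)\xi_{T-j}.
\]
Stop this recursion if $|H^{(j)}|$ exceeds $\lambda^{-1/2}$. Its martingale part $M_j$ has increments bounded by $C/j$, so $M_j\prec j^{-1/2}$. Summing the conditional variances gives $\E^\circ|M_j|^2\le(v/4+o(1))/j$. Adding the drift, we have
\[
|H^{(j)}|\le|Z_{\tau_0}|/m+|M_j|+C|\mathcal{E}|\{1+\log(m/j)\}.
\]
The right side is $O_\prec(\ell^{-1/2})$. So it is likely that the recursion is never stopped, and $Z_{T-\ell}\prec\sqrt\ell$.

Let $K=\sum|H_tx_t|^2$, summed over the round. Since $\sum_{j\le m}\{1+\log(m/j)\}^2=O(m)$ and $m|\mathcal{E}|^2\prec\sqrt\lambda$, we get $K\prec k$. In the first round, $|Z_{\tau_0}|^2/m\prec1$ and $\log(2n/\ell_1)=(1/2+o(1))\lambda$. Minkowski's inequality then gives
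\[
(\E^\circ K)^{1/2}\le\{(v/4+o(1))\log(2n/\ell_1)\}^{1/2}+O(\lambda^{1/4}),
\]
so that $\E^\circ K\le(v/8+o(1))\lambda$.

Now put $\tilde F_t=TG_t-V_t=-Z_t-\Xi_t/2$ and $f_t=\tr(\tilde F_tV_t^{-1}\tilde F_t^\top)\ge0$. At both ends of the round, $f_t\prec\lambda$. We have $\tilde F_t-\tilde F_{t-1}=H_tx_tx_t^\top$ and
\begin{align*}
T^2\tr(G_tV_t^{-1}G_t^\top)&=\tr V_t+2\tr\tilde F_t+f_t=pt-2\tr Z_t+f_t,\\
T^2|w_t|^2&=|x_t|^2+2x_t^\top H_tx_t+|H_tx_t|^2.
\end{align*}
Thus $T^2\Psi_t-f_t$ decreases by exactly $|H_tx_t|^2$ at step $t$. Since $p/T\le\Psi_{\tau_0}<p/(T-1)$, the second part of \eqref{end} follows. So does \eqref{cost}, with $K^*=K+f_{\tau_0}$, because $f_{\tau_0}\prec1$ in the first round.

The same identities give $T^2B_{T-\ell}=p\ell+O_\prec(\sqrt\ell)$, which is positive on a likely event. Since $B_t$ decreases, the budget restriction is never violated there. The last part of \eqref{end} follows by expanding $TG_t=tI+\Xi_t/2-Z_t$.
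\end{proof}

By Lemma \ref{L3}, Lemma \ref{L4} applies to the first round with $k=\lambda^2$. Put $m_1=\ell_1/\pi\sim b^{-1/2}$. By \eqref{end},
\[
A=I+\frac{\Xi_\tau}\tau-\frac{2m_1}{T_1}I+O_\prec\Big(\frac{b\sqrt{\ell_1}}\pi\Big).
\]
So $A$ is positive definite on a likely event, and
\[
A^{1/2}=I+\frac{\Xi_\tau}{2\tau}-\frac{m_1}{T_1}I+O_\prec\Big(\frac{b\sqrt{\ell_1}}\pi\Big).
\]

We define the last two rounds whatever the outcome of the randomization. After the reset, $\Psi$ equals $p/\tau+(\Psi_\tau-p/\tau)/\pi$. By \eqref{end} and \eqref{cost}, and because $m_1^2/n=O(1)$, the second horizon satisfies
\begin{equation}\label{T2bound}
T_2=\tau+m_1+\Ot(1/\pi),\qquad T_2\le\tau+\frac{\ell_1+K^*/p}\pi+O(1)
\end{equation}
on a likely event. The second round therefore starts with
\[
Z=\tau I+\Xi_\tau/2-T_2A^{1/2}\prec\sqrt{\ell_1}/\pi.
\]
Lemma \ref{L4} applies to it with $k=1/\pi$, and shows that the third horizon has $T_3-T_2\prec1/\pi$.

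The third round thus starts with $Z\prec1/\pi$ and $m\sim\pi^{-2}$, and Lemma \ref{L4} applies with $k=\lambda^2$. At its end, $G^\top G=V_t/t+\Ot(b\pi^{-1/2})$ and $V_t/t=I+o(1)$. The final check is therefore passed on a likely event. This shows that it is likely that no abort occurs.

Sampling continues past $\tau=T_1-\ell_1$ with probability at most $\pi$, independently of the data. By \eqref{T2bound}, \eqref{cost} and Lemma \ref{L3},
\begin{align*}
\E^\circ N&\le\E^\circ\tau+\pi\,\E^\circ(T_3-\tau)+o(1)\\
&\le\E^\circ T_1+\frac{\E^\circ K^*}p+O(1)\le n+\Big(\frac v{8p}+o(1)\Big)\lambda.
\end{align*}
Since $\lambda\sim\log n^*$, this proves \eqref{upper}.

\medskip\noindent\textit{The least squares variant.} Suppose that $\mathcal{Q}$ is about to report $\tilde\beta$ without having aborted. Report $\hat\beta_N$ instead if
\begin{equation}\label{check}
N^{-1}(\hat\beta_N-\tilde\beta)^\top V_N(\hat\beta_N-\tilde\beta)\le b^2/\pi^2,
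\end{equation}
and abort otherwise. By \eqref{mainrisk}, Lemma \ref{L2} and Minkowski's inequality, the risk under every predetermined design is at most $(\sqrt b+b/\pi)^2$.

Under the i.i.d.\ design, \eqref{resid} gives $u_t(\hat\beta_t)=\Ot(b)$ at $t=2t_2$. By the normal equations, during a round the vector $u_t(\hat\beta_t)+T^{-1}\tilde F_t(\hat\beta_t-\beta)$ has increments $T^{-1}H_tx_t\varepsilon_t$. Hence each round changes $u_t(\hat\beta_t)$ by $\Ot(b\sqrt k)$. The reset preserves the root of $u$, and $G=I+o(1)$ just before it, just after it and at termination. It follows that $\hat\beta_N-\tilde\beta=\Ot(b/\sqrt\pi)$, so \eqref{check} is likely and \eqref{upper} remains valid.

Finally, run this variant with $b$ replaced by $b(1-3\sqrt b/\pi)$. For small $b$ it is safe at level $b$, and its oversampling is $O(\sqrt{n^*}/\pi)=(n^*)^{1/2+o(1)}$. The proof of Theorem \ref{T3} is complete.

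\section{Concluding Remarks}

With two or more regressors, a risk guarantee under arbitrary feedback cannot be combined with oversampling that is bounded uniformly in the coefficients. With least squares, no stopping rule brings the cost below the order $\sqrt{n^*}$. Changing the estimator lowers it to $(\kappa(\mu)+o(1))\log n^*$, and no further. The feedback that forces the logarithmic cost is very weak: its likelihood ratio to the i.i.d.\ design tends to one uniformly.

The results concern an unknown design mechanism, normal errors and a fixed number of regressors. They do not determine the cost when the feedback follows a known model. The tuning of $\mathcal{Q}$ was chosen for the proof, and we make no claim about its performance at moderate sample sizes. For least squares, a subpolynomial factor remains between the two bounds.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
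\item Borisov, V. Z. and Konev, V. V. (1977). On sequential estimation of parameters in discrete-time processes. \textit{Automation and Remote Control} 38.
\item Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\item Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \textit{Ann. Math. Statist.} 36, 457--462.
\item Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \textit{Proceedings of ICML}.
\item Galtchouk, L. and Konev, V. (2001). On sequential estimation of parameters in semimartingale regression models with continuous time parameter. \textit{Ann. Statist.} 29, 1508--1536.
\item Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \textit{Proc. Natl. Acad. Sci.} 118.
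\item Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. \textit{Ann. Statist.} 9, 1229--1238.
\item Hu, J. and Zhuang, Y. (2022). A broad and general sequential sampling scheme. arXiv:2207.07283.
\item Hu, J., Zhuang, Y. and Zhao, S. (2023). A sequential learning procedure with applications to online sales examination. arXiv:2311.02273.
\item Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\item Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \textit{Ann. Statist.} 11, 478--485.
\item Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \textit{Ann. Statist.} 10, 154--166.
\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \textit{Proceedings of COLT}.
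\item Lueker, G. S. (1998). Average-case analysis of off-line and on-line knapsack problems. \textit{J. Algorithms} 29, 277--305.
\item Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. \textit{Biometrika} 57, 519--530.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \textit{Ann. Math. Statist.} 16, 243--258.
\item Woodroofe, M. (1977). Second order approximations for sequential point and interval estimation. \textit{Ann. Statist.} 5, 984--995.
\item Woodroofe, M. (1985). Asymptotic local minimaxity in sequential point estimation. \textit{Ann. Statist.} 13, 676--688.
\end{list}

\end{document}
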